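# A Short Proof of the Strong Uniform Consistency Rate for Kernel Estimators of Conditional Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, elementary proof is given of the main theorem of Härdle, Janssen and Serfling (1988), an almost sure uniform rate for kernel estimators of $E\{\beta_t(Y)\mid X=x\}$. The setting is theirs: the data are i.i.d., $\beta_t$ is a linear combination of monotone families whose envelopes have a moment of order greater than 2, and boundedness and Lipschitz conditions hold on the region reached by the kernel. One deviation inequality, valid for all intervals at once, handles discrete and smooth kernels together under their bandwidth conditions. The only probabilistic tools are Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers. The original restrictions on the number of steps of a discrete kernel are removed.

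*Key words and phrases.* Strong uniform consistency rates, kernel estimators, conditional functionals, bracketing, self-normalization.

## 1. Introduction, formulation and earlier work

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a pair $(X,Y)$ with density $f(x,y)$ on $\mathbb R^2$, and write $f_0$ for the density of $X$. Let $I$ and $J$ be intervals, not necessarily bounded; $I$ may be a single point. Given measurable functions $\beta_t$, $t\in I$, the object to be estimated is

$$r_t(x)=E\{\beta_t(Y)\mid X=x\}=\frac{d_t(x)}{f_0(x)},\qquad d_t(x)=\int\beta_t(y)f(x,y)\,dy. \tag{1.1}$$

Thus $\beta(y)=y$ gives the regression function, and $\beta_t(y)=\mathbf 1\{y\le t\}$ gives the conditional distribution function. For kernels $K_n,K_{0n}$ and positive bandwidths $h_n\to0$, the estimator is $r_{tn}=d_{tn}/f_n$, where

$$d_{tn}(x)=\frac1{nh_n}\sum_{i=1}^n\beta_t(Y_i)K_n\Big(\frac{x-X_i}{h_n}\Big),\qquad f_n(x)=\frac1{nh_n}\sum_{i=1}^nK_{0n}\Big(\frac{x-X_i}{h_n}\Big). \tag{1.2}$$

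Härdle, Janssen and Serfling (1988), cited below as HJS, obtained as their main result (their Theorem 2.3)

$$\sup_{t\in I}\sup_{x\in J}|r_{tn}(x)-r_t(x)|=O\Big(\max\Big\{\Big(\frac{\log n}{nh_n}\Big)^{1/2},\,h_n^{\tilde\alpha}\Big\}\Big)\quad\text{a.s.} \tag{1.3}$$

Here $\tilde\alpha$ is a Lipschitz order common to $f_0$ and the $d_t$. The monotonicity, moment, kernel and bandwidth conditions are recalled in Section 2. We prove both parts of that theorem, for discrete and for smooth kernels. We make explicit one convention that the original proof also uses: conditions stated "on $J$" must hold wherever the smoothing windows reach. Without it, (1.3) can fail at an endpoint of $J$ (Remark 2.1).

The proof in HJS works with one window length at a time. It uses a grid in $t$, a quantile transformation, two nested grids in $x$, a truncation with two remainder terms, and Bernstein's inequality. The exceptional events for different lengths must then be combined, which forces a case distinction and limits the number of steps of the kernel. Smooth kernels need a further approximation. Truncation and covering also underlie the treatment of dependent data in Hansen (2008).

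A second approach is due to Einmahl and Mason (2000, 2005), who combine Talagrand's inequality with an entropy-based moment bound and blocking. It gives a sharper logarithmic factor, allows multivariate $X$, and is uniform in the bandwidth. Their general result (2005, Theorem 4) assumes a fixed kernel, a compact set of $x$'s and a bounded *conditional* moment of order greater than 2. It therefore does not contain the theorem of HJS.

Our method is to bound the deviation over every interval on a single event, each interval at its own scale (Lemma 2.1). A kernel is a superposition of indicators of intervals, so the rest of the proof is deterministic and consists of integrating this bound. The lemma comes from one partition and the inequality

$$\exp(v-|v|^\lambda)\le1+v+v^2,\qquad v\in\mathbb R,\quad 2<\lambda<\infty. \tag{1.4}$$

This replaces both the truncation and Bernstein's inequality. Its only cost is one sample moment, the same for all $t$ and all intervals, which the strong law keeps bounded. No symmetrization, chaining, blocking or concentration theorem is needed.

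The ingredients have precedents, and what is offered here is their combination.

- Placing a sample moment in the exponent is a device from the theory of self-normalized sums. See Bercu and Touati (2008), Delyon (2009) and Fan, Grama and Liu (2015) for relatives of (1.4), and compare Catoni (2012).
- Uniform bounds scaled by the size of each function descend from the relative deviation inequalities of Vapnik and Chervonenkis. See Giné and Koltchinskii (2006) and, for unbounded functions, Cortes, Greenberg and Mohri (2013). Portier (2026) applies such a bound to kernel density estimation, uniformly in location and bandwidth.
- Bracketing a monotone family is the classical Glivenko–Cantelli argument. HJS use it in $t$, and they too apply the strong law to a power of the envelope.
- Superposing indicators is how HJS treat discrete kernels. For kernels of bounded variation it amounts to the integration by parts of Nadaraya (1965).

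Section 2 states the lemma and derives the theorems, Section 3 gives some applications, and Section 4 proves the lemma.

## 2. General results on uniform a.s. rates

Let $U\supseteq J$ be an interval. For a family $\{\gamma_t,\ t\in I\}$ of measurable functions, put

$$D_t(x)=\int\gamma_t(y)f(x,y)\,dy,\qquad \Gamma(y)=\sup_{t\in I}\gamma_t(y).$$

We keep the labels of HJS. Their (A.5) and (A.6) are not needed.

**Assumptions.**

(A.1) $E\{\gamma_t^2(Y)\mid X=x\}\le M_0<\infty$ for $t\in I$, $x\in U$.

(A.2) $f_0\le M_1<\infty$ on $U$.

(A.3) $0\le\gamma_t\le\gamma_{t'}$ for $t<t'$ in $I$.

(A.4) For some $0<\alpha\le1$, $\delta>0$ and $M^{(\alpha)}<\infty$,
$$|D_t(z)-D_t(x)|\le M^{(\alpha)}|z-x|^\alpha\qquad(t\in I,\ x\in J,\ z\in U,\ |z-x|\le\delta).$$

(A.7) $(E\,\Gamma^\lambda(Y))^{1/\lambda}\le M_\lambda$ for some $2<\lambda\le\infty$ and $0<M_\lambda<\infty$. For $\lambda=\infty$ this means $\Gamma\le M_\infty$.

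(B.1) $f_0\ge m_1>0$ on $J$.

Throughout, with $1/\infty=0$,

$$\varepsilon_n=\frac{\log n}{n},\qquad \rho_n=\varepsilon_n^{1-2/\lambda},\qquad \Delta_n=\frac{h_n}{\varepsilon_n}.$$

For a function $g(x,y)$, write $Pg=Eg(X,Y)$, $P_ng=n^{-1}\sum_{i\le n}g(X_i,Y_i)$ and $\|g\|=(Pg^2)^{1/2}$.

**Lemma 2.1.** *Assume* (A.3), *and* (A.7) *with $M_\lambda=1$. Put $S_n=n^{-1}\sum_{i\le n}\Gamma^\lambda(Y_i)$ if $\lambda<\infty$, and $S_n=0$ if $\lambda=\infty$. Let $n\ge5$ and $\kappa>0$. Outside an event of probability less than $n^{-\kappa}$, all the functions*

$$g(x,y)=\gamma_t(y)\mathbf 1\{s<x\le s'\},\qquad t\in I,\quad s,s'\in\mathbb R, \tag{2.1}$$

*satisfy*

$$|P_ng-Pg|\le(\kappa+8+S_n)\,\varepsilon_n^{1/2}\big(\|g\|+5\rho_n^{1/2}\big). \tag{2.2}$$

The proof is in Section 4.

By a *window at $x\in J$* we mean an interval $A=(x-c',x+c'']\subset U$, with $c',c''\ge0$ and length $c=c'+c''\le\delta$. Put

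$$G_{tn}(A)=n^{-1}\sum_{i=1}^n\gamma_t(Y_i)\mathbf 1\{X_i\in A\}.$$

**Theorem 2.1.** *Assume* (A.1)–(A.4) *and* (A.7). *There is a constant $C$ such that, almost surely, for all large $n$,*

$$|G_{tn}(A)-cD_t(x)|\le C\big(\varepsilon_n\max\{c,\rho_n\}\big)^{1/2}+M^{(\alpha)}c^{1+\alpha} \tag{2.3}$$

*simultaneously for all $t\in I$, all $x\in J$ and all windows $A$ at $x$.*

*If $\lambda=\infty$, then for each $\kappa>0$ there is a constant $C=C_\kappa$ such that, for every $n\ge5$, these inequalities all hold outside an event of probability less than $n^{-\kappa}$.*

**Proof.** Let $g(z,y)=\gamma_t(y)\mathbf 1\{z\in A\}$, so that $P_ng=G_{tn}(A)$ and $Pg=\int_AD_t(z)\,dz$. By (A.4), (A.1) and (A.2),

$$|Pg-cD_t(x)|\le M^{(\alpha)}c^{1+\alpha},\qquad\|g\|^2\le M_0M_1c.$$

Lemma 2.1, applied to $\{\gamma_t/M_\lambda\}$, gives (2.3) outside an event of probability less than $n^{-\kappa}$, with

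$$(\kappa+8+S_n)\big\{(M_0M_1)^{1/2}+5M_\lambda\big\}$$

in place of $C$. For $\lambda=\infty$ this is a constant, which proves the second assertion. For the first, take $\kappa=2$ and apply the Borel–Cantelli lemma, noting that by the strong law $S_n\le2$ for all large $n$, a.s. □

Dividing (2.3) by $c=c_n$, where $\rho_n\le c_n\to0$, gives both assertions of Theorem 2.1 of HJS.

We turn to the estimators (1.2). Suppose that, for fixed real $q_1,\dots,q_{i_0}$,

$$\beta_t=\sum_{i=1}^{i_0}q_i\gamma_{ti}, \tag{2.4}$$

where each family $\{\gamma_{ti},\ t\in I\}$ satisfies (A.1), (A.3), (A.4) and (A.7), with the same $\alpha$ and $\lambda$.

Two kinds of kernel are considered. A *discrete* kernel sequence has the form

$$K_n(u)=\sum_{j=1}^{j_n}a_{nj}\mathbf 1\{-b''_{nj}\le u<b'_{nj}\}, \tag{2.5a}$$

where the constants are nonnegative and the lengths $b_{nj}=b'_{nj}+b''_{nj}$ satisfy

$$\sum_ja_{nj}b_{nj}=1,\qquad\sup_n\sum_ja_{nj}\big(b_{nj}^{1/2}+b_{nj}^2\big)<\infty. \tag{2.5b}$$

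We write $b_n=\min_jb_{nj}$ and $B_n=\max_jb_{nj}$, and use $\tilde b_n,\tilde B_n$ for the corresponding quantities of $K_{0n}$.

The second kind is a fixed kernel $K$, possibly signed, such that

$$K\text{ is right-continuous, has bounded variation and bounded support, and }\textstyle\int K=1. \tag{2.6}$$

This includes the smooth kernels of HJS, which have bounded support and two bounded derivatives.

Let $H_n$ be the smallest closed interval containing $0$ and the supports of the kernels in use at stage $n$. The convention mentioned in Section 1 is that

$$x-h_nH_n\subset U\qquad\text{for all }x\in J,\text{ when $n$ is large.} \tag{2.7}$$

Under the bandwidth conditions below, (2.7) is automatic if $J=\mathbb R$, or if $U$ contains all points within some fixed positive distance of $J$.

**Remark 2.1.** HJS write (A.1), (A.2) and (A.4) with $U=J$. They then apply them throughout the windows: in their Lemma 2.1, before their (4.6), and in their (4.17). Some such convention is unavoidable, as the following example shows.

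Let $X$ be uniform on $(-1,2)$, and let $Y=V+\mathbf 1\{X<0\}$ with $V$ independent of $X$ and uniform on $(0,1)$. Take

$$J=[0,1],\qquad\beta(y)=\mathbf 1\{y>1\},\qquad K_n=K_{0n}=\mathbf 1_{[-1/2,1/2)},\qquad h_n=n^{-1/3}.$$

On $J$ we have $f_0=1/3$ and $r=0$, and every assumption holds there. Yet $r_n(0)\to1/2$ in probability.

If one prefers to keep $U=J$, the proofs below apply unchanged, with the supremum taken over those $x$ for which $x-h_nH_n\subset J$.

**Theorem 2.2.** *Assume* (A.2), (2.4) *and* (2.7), *and let $h_n\to0$. Suppose that either*

(i) *$\{K_n\}$ satisfies* (2.5), *$h_nB_n\to0$ and $\rho_n=O(h_nb_n)$; or*

(ii) *$K_n\equiv K$ satisfies* (2.6) *and $\rho_n=O(h_n)$.*

*Then*

$$\sup_{t\in I}\sup_{x\in J}|d_{tn}(x)-d_t(x)|=O\big(\max\{\Delta_n^{-1/2},h_n^\alpha\}\big)\quad\text{a.s.} \tag{2.8}$$

**Proof.** By linearity we may take $\beta_t=\gamma_t$, so that $d_t=D_t$. In both cases there is a finite signed measure $\nu_n$ on $[0,\infty)^2$ with

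$$K_n(u)=\int\mathbf 1\{-b''\le u<b'\}\,d\nu_n(b',b''),\qquad u\in\mathbb R.$$

In case (i) this is (2.5a). In case (ii), with the support of $K$ inside $(-R,R)$, it is the identity

$$K(u)=\int_{[-R,0)}\mathbf 1\{s\le u<0\}\,dK(s)-\int_{(0,R]}\mathbf 1\{0\le u<s\}\,dK(s).$$

Put $b=b'+b''$ and $A=(x-h_nb',\,x+h_nb'']$. Since $\int b\,d\nu_n=\int K_n=1$,

$$d_{tn}(x)-d_t(x)=h_n^{-1}\int\big[G_{tn}(A)-h_nb\,D_t(x)\big]\,d\nu_n.$$

For large $n$, every $A$ occurring here is a window at $x$ of length $h_nb$. Hence (2.3) gives, a.s. for all large $n$ and uniformly in $t$ and $x$,

$$|d_{tn}(x)-d_t(x)|\le C\Delta_n^{-1/2}\int\max\{b,\rho_n/h_n\}^{1/2}\,d|\nu_n|+M^{(\alpha)}h_n^\alpha\int b^{1+\alpha}\,d|\nu_n|.$$

Both integrals are $O(1)$. In case (i) this follows from (2.5b), because $\rho_n/h_n=O(b_n)$, $b_n\le b$ and $b^{1+\alpha}\le b+b^2$. In case (ii), $|\nu_n|$ is a fixed finite measure, $b\le R$ and $\rho_n/h_n=O(1)$. □

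We can now prove the main theorem.

**Theorem 2.3.** *Assume* (A.2), (B.1), (2.4) *and* (2.7). *Let $f_0$ satisfy the Lipschitz condition in* (A.4) *with an order $\alpha_0\in(0,1]$, and let $h_n\to0$. Suppose that one of the following holds.*

(i) *Discrete kernels. Both $\{K_n\}$ and $\{K_{0n}\}$ satisfy* (2.5), *and*

$$h_n\max\{B_n,\tilde B_n\}\to0,\qquad\Delta_n\min\{b_n,\tilde b_n\}\to\infty,\qquad\rho_n=O(h_nb_n).$$

(ii) *Fixed kernels. Both $K_n\equiv K$ and $K_{0n}\equiv K_0$ satisfy* (2.6), *and*

$$\Delta_n\to\infty,\qquad\rho_n=O(h_n).$$

*Then, with $\tilde\alpha=\min\{\alpha,\alpha_0\}$,*

$$\sup_{t\in I}\sup_{x\in J}|r_{tn}(x)-r_t(x)|=O\big(\max\{\Delta_n^{-1/2},h_n^{\tilde\alpha}\}\big)\quad\text{a.s.} \tag{2.9}$$

**Proof.** Theorem 2.2 gives (2.8). Apply it again with the kernel $K_{0n}$ and the single function $\beta\equiv1$. For this function we may take $\lambda=\infty$, so $\rho_n$ becomes $\varepsilon_n$, which is $o(h_n\tilde b_n)$ in case (i) and $o(h_n)$ in case (ii). Thus

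$$\sup_{x\in J}|f_n(x)-f_0(x)|=O\big(\max\{\Delta_n^{-1/2},h_n^{\alpha_0}\}\big)\quad\text{a.s.} \tag{2.10}$$

We have $\Delta_n\to\infty$ in case (i) as well, since $b_n\le\sum_ja_{nj}b_{nj}^2=O(1)$. So by (B.1), $f_n\ge m_1/2$ on $J$ for all large $n$, a.s. Also $|r_t|\le M_0^{1/2}\sum_i|q_i|$ on $J$, by (A.1). Now (2.9) follows from (2.8), (2.10) and

$$r_{tn}-r_t=\frac{(d_{tn}-d_t)-r_t\,(f_n-f_0)}{f_n}.\qquad\square$$

**Remarks 2.2.** (i) Theorem 2.3 contains Theorem 2.3 of HJS, read as in Remark 2.1. Their bandwidth conditions (a) and (b) are the limit conditions above. Their (c) gives $\rho_n\le h_nb_n$ for discrete kernels and $\rho_n=O(h_n)$ for smooth ones. In the smooth case we read the exponent in (c) as $1-2/\lambda$, as in their (3.1c), and take the kernels to have integral 1. Their condition (d) need not be imposed.

(ii) HJS require $j_n$ to be constant when $\lambda<\infty$, and of polynomial growth when $\lambda=\infty$. Their Remark 2.3(ii) asks whether polynomial growth can also be allowed for $\lambda<\infty$. Theorems 2.2 and 2.3 need no condition on $j_n$, because one exceptional event serves all window lengths.

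## 3. Rates in selected applications

In this section, $U$ contains all points within a fixed positive distance of $J$, and the kernels satisfy (2.6). We assume (A.2) and (B.1), that $f_0$ satisfies the condition in (A.4) with order $\alpha$, and that $h_n\to0$ and $\Delta_n\to\infty$.

**3.1. Regression.** Take $\beta(y)=y^+-y^-$. Suppose that $E|Y|^\lambda<\infty$ for a finite $\lambda>2$, that $E(Y^2\mid X=x)$ is bounded on $U$, and that $d=rf_0$ satisfies the condition in (A.4). The last condition suffices, without imposing it on the two parts separately, because (A.4) is used only to bound $\int_AD_t-cD_t(x)$, which is linear in $\gamma_t$.

Then (2.9) holds whenever $\rho_n=O(h_n)$. In particular, if $\lambda\ge2+1/\alpha$ and $h_n\asymp\varepsilon_n^{1/(2\alpha+1)}$, then

$$\sup_{x\in J}|r_n(x)-r(x)|=O\big(\varepsilon_n^{\alpha/(2\alpha+1)}\big)\quad\text{a.s.}$$

**3.2. The conditional distribution function.** For $\beta_t(y)=\mathbf 1\{y\le t\}$, conditions (A.1), (A.3) and (A.7) hold with $\lambda=\infty$. Suppose that the functions $F(t\mid\cdot)=r_t$ satisfy the condition in (A.4). Then so do the products $F(t\mid\cdot)f_0$, and (2.9) holds with $I=\mathbb R$.

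**3.3. Data-dependent bandwidths.** The null set in Theorem 2.1 depends on neither the kernel nor the bandwidth, and the later arguments are deterministic. Hence $h_n$ may depend on the sample in these results, provided that the bandwidth conditions hold almost surely.

## 4. Proof of Lemma 2.1

Write $\varepsilon=\varepsilon_n$, $\eta=\rho_n^{1/2}=\varepsilon^{1/2-1/\lambda}$ and $T=\kappa+8+S_n$. Put $W=\Gamma^\lambda$ if $\lambda<\infty$ and $W=0$ if $\lambda=\infty$, so that $S_n=P_nW$.

*A single function.* We first check (1.4). If $|v|\le1$, the exponential series gives $e^v\le1+v+v^2$. If $|v|>1$, the left side of (1.4) is at most 1 and the right side is at least 1.

Let $g$ be any measurable function with $0\le g(x,y)\le\Gamma(y)$, and set

$$\theta=\pm\frac{\varepsilon^{1/2}}{\|g\|+\eta}.$$

Then $\theta^2Pg^2\le\varepsilon$ and $|\theta|\le\varepsilon^{1/\lambda}$. The latter gives $|\theta g|^\lambda\le\varepsilon W$ if $\lambda<\infty$, and $|\theta g|\le1$ if $\lambda=\infty$. In either case,

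$$P\exp(\theta g-\varepsilon W)\le1+\theta Pg+\theta^2Pg^2\le\exp(\theta Pg+\varepsilon).$$

By independence, and since $n\varepsilon=\log n$,

$$E\exp\big\{n\theta(P_ng-Pg)-(S_n+1)\log n\big\}\le1.$$

By Markov's inequality, the expression in braces exceeds $(\kappa+7)\log n$ with probability at most $n^{-\kappa-7}$. Using both signs of $\theta$, we obtain

$$|P_ng-Pg|\le\frac{T\varepsilon}{|\theta|}=T\varepsilon^{1/2}(\|g\|+\eta) \tag{4.1}$$

outside an event of probability at most $2n^{-\kappa-7}$.

*The whole family.* The functions

$$t\mapsto E\gamma_t^2(Y)\qquad\text{and}\qquad s\mapsto E\big[\Gamma^2(Y)\mathbf 1\{X\le s\}\big]$$

are nondecreasing, with values in $[0,1]$. Split $[0,1]$ into $n^2$ intervals of length $n^{-2}$. Their preimages split $I$ and $\mathbb R$, respectively, into at most $n^2$ intervals each. This splits the set $I\times\mathbb R\times\mathbb R$ of parameters $(t,s,s')$ in (2.1) into at most $n^6$ boxes.

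Changing one parameter within a box changes $g$ by at most $1/n$ in norm. For $s$ and $s'$ this follows from $\gamma_t\le\Gamma$. For $t$ it follows from $(\gamma_{t'}-\gamma_t)^2\le\gamma_{t'}^2-\gamma_t^2$, where $t<t'$.

Let $\underline g$ and $\overline g$ be the pointwise infimum and supremum of $g$ over a box. Since $g$ is monotone in each parameter, each of them is the limit of a sequence of functions from the box, obtained by moving the three parameters to the appropriate ends of their intervals. They are therefore measurable, and by Fatou's lemma

$$0\le\underline g\le\overline g\le\Gamma,\qquad P(\overline g-\underline g)\le\|\overline g-\underline g\|\le3/n. \tag{4.2}$$

There are at most $2n^6$ functions $\underline g,\overline g$. All of them satisfy (4.1) outside an event of probability at most $4n^{-\kappa-1}<n^{-\kappa}$. For any $g$ in a box, (4.2) gives $\|\underline g\|\le\|\overline g\|\le\|g\|+3/n$ and

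$$(P_n-P)\underline g-3/n\le(P_n-P)g\le(P_n-P)\overline g+3/n.$$

Hence, outside the exceptional event,

$$|P_ng-Pg|\le T\varepsilon^{1/2}\big(\|g\|+\eta+3/n\big)+3/n\le T\varepsilon^{1/2}\big(\|g\|+5\eta\big),$$

because $1/n\le\varepsilon\le\varepsilon^{1/2}\eta\le\eta$ and $T\ge3$. This is (2.2). □
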